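# A Short Proof of the Sampling Guarantee for Batched Gromov Hyperbolicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gromov hyperbolicity measures how far a metric is from a tree metric, but it is costly to compute and not differentiable. Houedry, Courty, Martin-Baillon, Chapel and Vayer replace it by a smooth estimator built from random batches, and show that this estimator is accurate on metrics with i.i.d. distances. Their proof goes through a law of large numbers for a dependent sum of exponentials. We give a one-page proof that uses no moment estimate and no limit theorem: the estimator is accurate as soon as one batch contains one nearly extremal quadruple. The resulting bound is non-asymptotic and allows batches to overlap. The original statement needs two provisos, on the constant in the smoothing scale and on finitely many batch sizes. Both are implicit in its proof, and we show that it is false without them.

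## 1 Introduction

The hyperbolicity $\delta_X$ of a metric space, due to Gromov [3], is a maximum over quadruples of points, and it vanishes exactly on tree metrics. The DeltaZero method of Houedry et al. [5] fits a tree to data by lowering this quantity through gradient descent. For this purpose it uses a surrogate $\delta^{(\lambda)}_{X,K,m}$, computed from $K$ random batches of $m$ points with a smoothing parameter $\lambda$. This raises the following question.

**Problem 1.1 (Accuracy of batching).** For a metric space $X$ on $n$ points, how likely is $\delta^{(\lambda)}_{X,K,m}$ to lie within $\varepsilon$ of $\delta_X$?

The main technical result of [5], its Theorem 3.3, gives an answer when the distances are i.i.d. For $K\log m\sim\log n$ and $\lambda\sim\varepsilon^{-1}\log n$, it asserts that

$$
\mathbb P\Big[\big|\delta_X-\delta^{(\lambda)}_{X,K,m}\big|\le\varepsilon\Big]\ \ge\ 1-\frac{1}{\varepsilon^{2K}\,n^{1-o(1)}}. \tag{1.1}
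$$

**Sampling methods for hyperbolicity.** The only proof of (1.1) that we know is the original one [5, App. C.3]. It finds the asymptotics of exponential moments, separates generic from degenerate quadruples, and bounds the variance of a sum of $n^4$ dependent terms. It then applies Chebyshev's inequality and passes to logarithms, both for the whole space and for the batches, which it takes to be disjoint.

Our approach is closer to that of Mitsche and Prałat [8]. They determine the hyperbolicity of random graphs by matching an a priori upper bound with a single witnessing quadruple. Random samples also serve to test tree metrics [9] and hyperbolic metrics [6], and to estimate the distribution of four-point defects [1]. Maxima of a kernel over subsets of a sample are studied in [7]. Two of our ingredients are standard. Cutting a sample into disjoint blocks to gain independence is familiar from Hoeffding [4]. The comparison of a log-sum-exp with a maximum also appears in [5, Prop. 3.2], and we prove the version we need.

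**Contributions.** We derive (1.1) from three elementary facts.

1. The estimator is within $\log(Km^4)/\lambda$ of the largest hyperbolicity of a batch.
2. Almost surely, $\delta_X$ is at most a constant $\Delta$, which any given four points nearly attain with positive probability.
3. Disjoint sets of points have independent distances.

No sum has to concentrate, so all the steps of the original proof listed above disappear. The new proof relies on no outside result, and it covers the independent batches that DeltaZero actually draws.

Section 2 fixes notation, and Section 3 states the guarantee. Section 4 shows that its two provisos cannot be dropped. The proofs are in Appendix A.

## 2 Background on batched hyperbolicity

### 2.1 From the Gromov product to the estimator

**Definition 2.1 (Gromov hyperbolicity).** In a finite metric space $(X,d)$, let $(x|y)_w=\frac12\big(d(x,w)+d(y,w)-d(x,y)\big)$ and

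$$
h(x,y,z,w)=\min\{(x|y)_w,(y|z)_w\}-(x|z)_w .
$$

The hyperbolicity of a nonempty set $Y\subseteq X$ is $\delta_Y=\max_{Y^4}h$.

Thus $\delta_Y$ is nondecreasing in $Y$. It is nonnegative because $h(x,x,x,x)=0$.

**Definition 2.2 (Batched estimator [5]).** Let $2\le m\le n=|X|$ and $\lambda>0$. Draw $K$ uniformly random $m$-subsets $X^1,\dots,X^K$ of $X$, independently of each other and of $d$. Set

$$
\delta^{(\lambda)}_{X,K,m}=\frac1\lambda\log\sum_{i=1}^K\ \sum_{x,y,z,w\in X^i}\frac{e^{-\lambda(x|z)_w}}{e^{-\lambda(x|y)_w}+e^{-\lambda(y|z)_w}}. \tag{2.1}
$$

This is the nested log-sum-exp of [5], written as a single sum. Our proofs apply unchanged if the batches are drawn disjoint.

**Definition 2.3 (Uniform random metric space [5]).** A random metric space is *uniform with law $\ell$* if its $\binom n2$ distances are independent with common law $\ell$.

We assume $n\ge4$ throughout. The law $\ell$ automatically has bounded support. Indeed, if $\ell([0,t])>0$, then independence and the triangle inequality force $\ell((2t,\infty))=0$.

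### 2.2 Role of hyperbolicity in tree fitting

The reason for lowering hyperbolicity is the other theorem of [5], its Theorem 3.1. That result follows at once from Gromov's tree embedding. We recall the argument of [5] for context only.

Every metric $d'$ on $n$ points admits a tree approximation with $0\le d'-d_T\le 2L\,\delta(d')$, where $L=\lceil\log_2(n-2)\rceil$ [2, Ch. 2, Thm. 12]. Let $d^*$ minimize $\mu\|d-d'\|_\infty+\delta(d')$ over metrics $d'\le d$, and put $r=\|d-d^*\|_\infty$. Comparison with $d'=d$ gives $\delta(d^*)\le\delta_X-\mu r$. Hence the tree obtained from $d^*$ satisfies

$$
0\le d-d_T\le r+2L\,\delta(d^*)\le 2L\delta_X+(1-2L\mu)r .
$$

## 3 Accuracy from a Single Quadruple

Let $X$ be uniform with law $\ell$, and let $\varepsilon>0$. Define

$$
\Delta=\operatorname{ess\,sup}\,\delta_Q,
$$

where $Q$ is any fixed set of four points. This number is finite and depends only on $\ell$. Call a set $Y$ *poor* if $\delta_Y<\Delta-\varepsilon$. Let $q_m$ be the probability that a fixed set of $m$ points is poor. It depends on $m$, $\ell$ and $\varepsilon$, but not on $n$.

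When $\lambda$ is large enough, the estimator can fail only if every batch is poor. This gives a bound valid for every $n$.

**Proposition 3.1.** *We have $q_4<1$ and $q_m\le q_4^{\lfloor m/4\rfloor}$. If $\lambda\ge\varepsilon^{-1}\log(Km^4)$, then*

$$
\mathbb P\Big[\big|\delta_X-\delta^{(\lambda)}_{X,K,m}\big|>\varepsilon\Big]\ \le\ q_m\Big(q_m+\frac{Km^2}{n}\Big)^{K-1}. \tag{3.1}
$$

Since $q_m$ decays exponentially, the set of *exceptional batch sizes*

$$
E=\{m\ge2:\ q_m>1/(\varepsilon^2m)\}
$$

is finite. Substituting the regime of [5] into (3.1) gives the main theorem.

**Theorem 3.2.** *Fix $\ell$, $\varepsilon>0$ and $c>0$. Let $X$ be uniform with law $\ell$ on $n\to\infty$ points, and suppose that*

$$
K\log m\sim\log n,\qquad \lambda\sim c\,\varepsilon^{-1}\log n .
$$

*If $cK>4$ and $m$ avoids the finite set $E$ (for instance, if $m\to\infty$), then*

$$
\mathbb P\Big[\big|\delta_X-\delta^{(\lambda)}_{X,K,m}\big|\le\varepsilon\Big]\ \ge\ 1-\frac{1}{\varepsilon^{2K}\,n^{1-o(1)}} .
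$$

The choice $c=1$ gives (1.1) with exactly the printed constants for all $K\ge5$. The choice $c=5$ covers every $K\ge1$.

Neither proviso loses anything relative to the proof in [5]. That proof applies a limit theorem inside each batch, so it requires $m\to\infty$. It also bounds the error only by a constant multiple of $\varepsilon$, which it then renames $\varepsilon$. This amounts to enlarging $c$.

## 4 Examples

With the provisos removed, (1.1) is false.

**Proposition 4.1.**

1. *Let all distances equal $1$, and fix $K\le4$ and $\varepsilon>0$. Take $n=m^K$ and $\lambda=\varepsilon^{-1}\log n$. For large $m$, the probability on the left of (1.1) is zero.*
2. *For any $\ell$, $\varepsilon$, $c$ and any fixed $m\in E$, inequality (1.1) fails when $K\log m\sim\log n$ and $\lambda\sim c\,\varepsilon^{-1}\log n$.*

Thus the threshold $K\ge5$ is optimal for $c=1$. Moreover, Theorem 3.2 covers exactly those fixed batch sizes for which (1.1) is true.

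The set $E$ can be nonempty. Let each distance equal $2$ with probability $1/1000$ and $1$ otherwise, and take $\varepsilon=1/2$. Four points with sides $1$ and diagonals $2$ have hyperbolicity $1$, so $\Delta\ge1$. An equilateral set is the leaf set of a star, so it has hyperbolicity $0$ and is poor. Therefore

$$
q_{32}\ge1-\binom{32}{2}\Big/1000>\frac18,
$$

and $32\in E$.

## 5 Conclusion and Discussion

On uniform metric spaces, batching works because nearly extremal quadruples occur at a rate that does not depend on $n$. By (3.1), any prescribed accuracy and confidence are reached for all large $n$ with $K$, $m$ and $\lambda$ held constant. The constants depend on $\ell$ only through $q_4$. The argument does not address data whose hyperbolicity is set by a few rare quadruples, a limitation of batching already noted in [5].

## A Proofs of the Results

Write $\hat\delta=\delta^{(\lambda)}_{X,K,m}$ and $M=\max_i\delta_{X^i}$. Sections A.1 and A.2 form the complete proof of the main theorem.

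### A.1 Proof of Proposition 3.1

**Removing the smoothing.** Each of the $Km^4$ terms in (2.1) lies between $\frac12e^{\lambda h}$ and $e^{\lambda h}$, where $h=h(x,y,z,w)\le M$.

At least two terms have $h=M$. If $M=0$, take two constant quadruples. If $M>0$, a maximizer has $x\ne z$, because $h(x,y,x,w)=(x|y)_w-d(x,w)\le0$. Exchanging $x$ and $z$ then gives a second maximizer. Hence

$$
M\le\hat\delta\le M+\frac{\log(Km^4)}{\lambda}. \tag{A.1}
$$

**One batch that is not poor suffices.** Every quadruple lies in a four-point set, so $\delta_X\le\Delta$ almost surely. If some batch is not poor, then (A.1) and the assumption on $\lambda$ give

$$
\delta_X-\varepsilon\ \le\ \Delta-\varepsilon\ \le\ M\ \le\ \hat\delta\ \le\ M+\varepsilon\ \le\ \delta_X+\varepsilon .
$$

**The batches are rarely all poor.** By the definition of the essential supremum, $q_4<1$. A set of $m$ points contains $\lfloor m/4\rfloor$ disjoint four-point sets, whose distances are independent. If the set is poor, so are all of these. Hence $q_m\le q_4^{\lfloor m/4\rfloor}$.

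Now reveal the batches one at a time, together with the distances inside each. The first is poor with probability $q_m$. Given everything revealed so far, the next batch meets the earlier ones with probability at most $Km^2/n$, since it contains each of their at most $Km$ points with probability $m/n$. If it avoids them, none of its distances has been revealed, and it is poor with probability $q_m$. So its conditional probability of being poor is at most $q_m+Km^2/n$. Multiplying these bounds gives (3.1). ∎

### A.2 Proof of Theorem 3.2

Since $m\ge2$, we have $K=O(\log n)$, and so

$$
\frac{\log(Km^4)}{\lambda}=\Big(\frac4{cK}+o(1)\Big)\varepsilon .
$$

As $K$ is an integer with $cK>4$, the ratio $4/(cK)$ is at most a constant smaller than $1$. Thus (3.1) applies for large $n$.

If $K\ge5$, then $m\le n^{1/5+o(1)}$, so $K^2m^3/n\to0$. Since $m\notin E$, the failure probability is at most

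$$
\Big(\frac1{\varepsilon^2m}+\frac{Km^2}{n}\Big)^K\le\frac{\exp(\varepsilon^2K^2m^3/n)}{\varepsilon^{2K}m^K}=\frac1{\varepsilon^{2K}n^{1-o(1)}} .
$$

If $K\le4$, then $m\ge n^{1/4-o(1)}$. In this case $q_m\le q_4^{\lfloor m/4\rfloor}$ decays faster than every power of $n$, and so does the right side of (3.1). This suffices because $\varepsilon^{2K}$ is bounded. ∎

### A.3 Proof of Proposition 4.1

**Part 1.** Here $\delta_X=0$, and each quadruple of distinct points contributes $\frac12$ to the sum in (2.1). For $K\le4$ and large $m$,

$$
e^{\lambda\hat\delta}\ge\tfrac K2\,m(m-1)(m-2)(m-3)>m^K=e^{\lambda\varepsilon}.
$$

Hence $\hat\delta-\delta_X>\varepsilon$ for every choice of batches.

**Part 2.** Let $Y$ be a fixed set of $m$ points. Since $m\in E$, there is $\eta>0$ such that

$$
p:=\mathbb P[\delta_Y<\Delta-\varepsilon-2\eta]>\frac1{\varepsilon^2m}.
$$

As $m$ is fixed and $K=O(\log n)$, the following hold for large $n$.

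- The batches are pairwise disjoint with probability at least $1-K^2m^2/n\ge\frac12$. So $M<\Delta-\varepsilon-2\eta$ with probability at least $p^K/2$.
- By (A.1), $\hat\delta\le M+\eta$.
- We have $\delta_X\ge\Delta-\eta$, except with probability at most $e^{-\Omega(n)}$. This is the first assertion of Proposition 3.1 with $(n,\eta)$ in place of $(m,\varepsilon)$.

Therefore $\hat\delta<\delta_X-\varepsilon$ with probability at least

$$
\tfrac12p^K-e^{-\Omega(n)}=\varepsilon^{-2K}\,n^{-1+\gamma+o(1)},\qquad\text{where }\gamma=\frac{\log(\varepsilon^2mp)}{\log m}>0 .
$$

This exceeds the failure probability allowed by (1.1). ∎
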